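# Close-loop Control Heals Nonlinear Neural Networks: Exponential Recovery and a Sharp Regularization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Close-loop control defends a neural network at test time by pulling its hidden states toward subspaces learned from clean data. Existing error bounds treat the network as linear or nearly linear, and they do not reduce perturbations that lie inside the embedding subspace. They therefore offer no protection from an attacker who knows that subspace. In this paper, we show that nonlinearity removes this obstruction. We study ReLU networks with layer normalization and Gaussian hidden weights, on arbitrary data. With linear embeddings fitted to $n$ samples, the optimal control drives every input within a constant fraction of the class margin of a sample to a clean trajectory of the correct class. The convergence is exponential in the depth, and a width linear in $n$ suffices. For the one-pass layer-wise feedback, we find a sharp threshold in the control regularization $c$. If $c<\pi/(\pi-2)$, networks of polynomial size come arbitrarily close to the best possible robust radius on every data set. If $c>\pi/(\pi-2)$, there are data sets with arbitrarily small adversarial perturbations at every depth.

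## 1 Introduction

Small input perturbations can change the predictions of deep networks. Many defenses try to undo such perturbations during inference, but their measured gains often vanish once the attack is adapted to the defense (Croce et al., 2022). A guarantee must therefore cover all perturbations, including those chosen with full knowledge of the model.

Chen, Li & Zhang (2021) proposed a defense based on viewing the network as a dynamical system. They fit an embedding of the clean states at every layer and add controls that keep the state near these embeddings. For linear orthogonal layers and a greedy control, they proved

$$\|\bar x_t-x_t\|^2=\alpha^{2t}\|z^\perp\|^2+\|z^\parallel\|^2,\qquad \alpha=\frac{c}{1+c}.\tag{1}$$

Here $x_t$ is the clean state, $\bar x_t$ is the controlled perturbed state, and $c$ is the control regularization. The perturbation has a part $z^\parallel$ inside the embedding subspace and a part $z^\perp$ orthogonal to it.

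Eq. (1) leaves the main questions open. An informed attacker can choose $z=z^\parallel$, and every perturbation has this form when the data span the input space. In addition, one projection at the input already achieves the error $\|z^\parallel\|^2$. Can close-loop control make a network robust against a white-box attacker? Does it help to control many layers? We answer both questions positively in the random network model.

### 1.1 Paper Contributions

Our starting point is that a nonlinear layer turns an error inside one embedding subspace into an error that the next embedding can see. This leads to three results.

- **The optimal control removes the whole perturbation.** For every $c>0$, the error decays exponentially with the depth, with no $z^\parallel$ term (Theorem 1). The width is linear in the number of samples, and a logarithmic depth certifies a constant fraction of the best possible radius.
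- **Layer-wise linear feedback is optimally robust.** For $c<\pi/(\pi-2)$, the greedy control behind Eq. (1) computes the nearest-point projection onto the samples in one forward pass (Theorem 2). Its robust radius approaches half the distance between the classes, which no classifier can exceed.
- **The threshold is sharp, and many layers are needed.** For $c>\pi/(\pi-2)$, the worst-case robust radius of this feedback is zero. The same holds for feedback of any strength at a bounded number of layers (Theorem 3).

## 2 Related Works

**Close-loop Control.** Chen, Li & Zhang (2022) extended their analysis of the greedy control to nonlinear networks by linearization. The nonlinearity enters their bound as an additional error, and only $z^\perp$ is reduced. Chen et al. (2024) analyzed the optimal control for linear orthogonal layers, and their error formula again contains $\|z^\parallel\|^2$. We know of no earlier analysis of this framework that corrects $z^\parallel$.

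**Random Networks.** Networks with random or lazily trained weights are a standard setting for proving that adversarial examples exist (Bartlett et al., 2021; Montanari & Wu, 2022; Wang et al., 2022). We use their kernel description (Cho & Saul, 2009; Daniely et al., 2016). Normalized layers are known to orthogonalize the data (Agarwal et al., 2021; Joudaki et al., 2023), and Lemma 3 is the version of this fact that we need. Radhakrishnan et al. (2023) showed that uncontrolled networks of infinite width and depth become nearest neighbor classifiers when the constant and linear Hermite coefficients of the activation vanish. This excludes ReLU. The robustness of nearest neighbors on dense samples was studied by Khoury & Hadfield-Menell (2018).

**Feature Spans and Associative Memory.** Iurada et al. (2025) showed that an input whose random features lie in the span of the training features is close to a training point. They assume random data, smooth activations and width much larger than $nd$. Lemma 4 is a counterpart for inputs in the span of the data, with a linear error bound at width $O(n)$. Its proof uses the small-ball method of Mendelson (2015). The dynamics in Theorem 2 resembles layered associative memories (Domany et al., 1989) and nonlinear power iteration (Belkin et al., 2018). Deriving stability from an observable cost and a bound on the value function is a standard idea in control (Grimm et al., 2005).

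## 3 The Close-loop Control Framework for Nonlinear Networks

### 3.1 State Trajectories and Their Embeddings

**Network.** Norms are Euclidean or spectral unless marked otherwise. All inputs are unit vectors in $\mathbb R^d$. We are given arbitrary clean samples $x^1,\dots,x^n$ with labels $y^j\in\{\pm1\}$ and pairwise distances at least $\delta\in(0,1]$.

Let $\sigma$ be the ReLU, let $H=I-\mathbf 1\mathbf 1^\top/m$, and let $N(v)=v/\|v\|$ with $N(0)=0$. The network has width $m\ge d$ and layers

$$f_t(a)=N\big(H\sigma(\theta_ta)\big),\qquad t=0,\dots,T-1.$$

Thus each layer is a linear map followed by ReLU and layer normalization, as in Joudaki et al. (2023). The entries of $\theta_0\in\mathbb R^{m\times d}$ and $\theta_1,\dots,\theta_{T-1}\in\mathbb R^{m\times m}$ are independent standard Gaussians.

The clean states are $x_0^j=x^j$ and $x_{t+1}^j=f_t(x_t^j)$. They form the columns of a matrix $X_t$, with Gram matrix $G_t=X_t^\top X_t$ and range $Z_t$. A terminal state $v$ is classified by the sign of $\langle w,v\rangle$. Here $w$ is the minimum-norm least-squares fit of the labels, which equals $X_TG_T^{-1}y$ when $G_T$ is invertible.

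**Embedding Function.** The embedding at layer $t$ is the orthogonal projection $P_t$ onto a subspace $S_t\subseteq Z_t$, such as a principal subspace of $X_t$. We write $Q_t=I-P_t$, and let $\tau$ be an upper bound on all truncation errors $\|Q_tx_t^j\|^2$. The embedding is *exact* if $S_t=Z_t$ for all $t$, and we then take $\tau=0$.

### 3.2 Formulation for the Close-loop Control

**Control Objectives.** For a possibly perturbed input $x$, the controlled dynamics and the objective are

$$\bar x_0=x,\quad \bar x_{t+1}=f_t(\bar x_t+u_t),\qquad J=\sum_{t=0}^{T-1}\ell_t,\quad \ell_t=\|Q_t(\bar x_t+u_t)\|^2+c\|u_t\|^2.\tag{2}$$

Up to a factor of two, $\ell_t$ is the performance index in Appendix A of Chen, Li & Zhang (2021). We study both of their controllers. An **optimal control** minimizes $J$ over all sequences $(u_t)$. The **layer-wise feedback** minimizes each $\ell_t$ in turn:

$$u_t=-\frac{1}{1+c}Q_t\bar x_t,\qquad\text{so that}\qquad \bar x_t+u_t=(P_t+\alpha Q_t)\bar x_t.\tag{3}$$

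**Intuition.** Suppose that the clean states at some layer are orthonormal, and let $a=\sum_j\xi_jx^j$ be a mixture of them. The exact embedding at this layer reports no error. However, the next ReLU layer contains a copy of the quadratic feature $aa^\top$. No combination of the clean features $x^j(x^j)^\top$ can match its off-diagonal entries $\xi_i\xi_j$. The next embedding therefore detects the mixture.

## 4 Error Analysis for the Optimal Control

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $c>0$, $\Delta\in(0,1]$, $p\in(0,\frac12]$, $T_0=\lceil C\log(2n/\delta)\rceil$, and*

$$T\ge T_0+2,\qquad m\ge d+C\Delta^{-4}\big(n\log(2/\Delta)+\log(T/p)\big).$$

*With probability at least $1-p$, the following holds for all embeddings, all $i$, and all inputs $x=x^i+z$ such that*

$$B:=c\|z\|^2+\tau T\le \alpha\Delta^2/C.$$

*An optimal control exists, and for every optimal control there is a sample $x^j$ with $\|x^j-x^i\|<\Delta$ and*

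$$\|\bar x_T-x_T^j\|^2\le\frac C\alpha\left(B\exp\Big(-\frac{T-T_0}{C(1+c)}\Big)+(1+c)\tau\right).\tag{4}$$

*In particular, for exact embeddings and $\|z\|\le\Delta/\sqrt{C(1+c)}$,*

$$\|\bar x_T-x_T^j\|^2\le C(1+c)\exp\Big(-\frac{T-T_0}{C(1+c)}\Big)\|z\|^2.\tag{5}$$

Appendix A contains the proof. The theorem has several consequences.

- Unlike Eq. (1), the bound (5) tends to zero for perturbations in every direction. It has no finite-width or linearization error. If $\Delta\le\delta$, then $j=i$ and the original trajectory is recovered.
- One event covers all inputs. The attacker may know the weights and embeddings and may use unlimited computation.
- Suppose that samples with different labels are at least $\Delta$ apart. The proof also gives $\|G_T-I\|\le\frac12$, so $\|w\|^2\le2n$. By (5), depth $O((1+c)\log(2n/\delta))$ then certifies the label within radius $\Delta/\sqrt{C(1+c)}$ of every sample. This radius does not depend on $d$, $n$ or $T$.
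- The proof uses only three deterministic properties of the layers, listed in Proposition 5. It applies to any trained network that has them.

The guarantee also survives arbitrary changes of the weights within a relative distance that does not depend on the width.

**Corollary 1.** *On the event of Theorem 1, let $\tau>0$ and take any weights with $\|\theta_t'-\theta_t\|\le\tau^{3/2}n^{-1/2}C^{-T}\sqrt m$. Let $X_t'$ collect the clean states of the new network. Let $S_t$ be spanned by the left singular vectors of $X_t'$ with singular value at least $\sqrt\tau$. Then the conclusion (4) holds for the new network whenever $B\le\alpha\Delta^2/C$.*

## 5 Error Analysis for the Layer-wise Feedback

The feedback (3) needs no online optimization. In this section the embeddings are exact, and

$$c^*=\frac{\pi}{\pi-2}\approx2.75.$$

For $\gamma>0$, the nearly nearest samples of an input $x$ are indexed by

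$$I(x)=\Big\{i:\langle x,x^i\rangle>\max_j\langle x,x^j\rangle-\gamma\Big\}.$$

**Theorem 2.** *For every $0\le c<c^*$ there is a constant $C=C(c)$ with the following property. Let $\gamma,\varepsilon,p\in(0,\frac12]$, $\Gamma=n/(\gamma\delta\varepsilon)$, $\Lambda=\|G_0\|\le n$, and*

$$T\ge C\gamma^{-2}\sqrt\Lambda\,\log\Gamma,\qquad m\ge(\Gamma T)^C\big(d+\log(1/p)\big).$$

*With probability at least $1-p$, the feedback (3) satisfies the following for every input with $\max_j\langle x,x^j\rangle\ge\gamma$.*

1. *If $I(x)=\{i\}$, then $\|\bar x_T-x_T^i\|\le\varepsilon$.*
2. *If all samples in $I(x)$ have the same label, the network predicts that label.*

This yields a guarantee for unseen data on arbitrary curved class manifolds.

**Corollary 2.** *Let the classes $\mathcal M_+$ and $\mathcal M_-$ be subsets of the sphere at angular distance $2\vartheta>0$, and let the samples be labeled points of these sets. Fix $0<\beta<\vartheta/2$ and take $\gamma=1-\cos\beta$. On the event of Theorem 2, if $x^*\in\mathcal M_\pm$ is within angle $\beta$ of a sample, then every input within angle $\vartheta-2\beta$ of $x^*$ receives the label $\pm1$.*

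No classifier is robust on all of $\mathcal M_+\cup\mathcal M_-$ at an angle larger than $\vartheta$, because the neighborhoods of the two classes then intersect. Hence the feedback is optimally robust, up to the sampling resolution. For fixed compact manifolds of dimension $k$, a net with $n=O(\beta^{-k})$ samples and $\delta\asymp\beta$ suffices.

Above $c^*$ the guarantee fails completely. We allow a different regularization $c_t\in[0,\infty]$ at each layer, where $c_t=\infty$ means no control.

**Theorem 3.** *Let $c>c^*$, $\beta\in(0,\pi/2)$ and $K\ge0$. There are a data set whose two classes lie in orthogonal subspaces, and an input $x$ within angle $\beta$ of a positive sample, with the following property. Fix any depth $T\ge1$ and any layer-wise feedback with $c_t\ge c$ at all but at most $K$ layers. With probability tending to one as $m\to\infty$, the network classifies every clean sample correctly and classifies $x$ as negative.*

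Appendices B and C contain the proofs. The three theorems separate the available defenses.

- The uncontrolled network and the reactive defense with linear embedding are special cases of Theorem 3. So is full projection at any $K$ layers. No fixed number of feedback layers suffices for all data sets.
- For sufficiently deep and wide networks, the fraction of the optimal radius that (3) guarantees on every data set jumps from one to zero at $c^*$.
- Theorem 1 holds for every $c>0$. Above $c^*$, optimizing over the whole trajectory therefore beats the greedy control by an unbounded factor in the robust radius.

## 6 Conclusion

Close-loop control with linear embeddings makes random ReLU networks provably robust against white-box attacks. The nonlinearity exposes exactly the perturbations that the linear theory cannot correct.

Our results concern Euclidean perturbations and normalized fully connected networks that are wider than the number of embedding samples. The hidden weights are random, or close to random in Corollary 1. Unseen data are protected through their proximity to the samples. Theorem 1 describes minimizers of $J$ and does not assert that an iterative solver finds them. The critical case $c=c^*$ and networks with substantial feature learning remain open.

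## Appendix A: Error Estimation for the Optimal Control

**Preliminaries.** In Lemmas 2–4, $C$ is a universal constant that may change from line to line, $\eta\in(0,1]$, and $p\in(0,\frac12]$. We often use

$$\|N(v)-N(v')\|\le2\|v-v'\|/\|v'\|\qquad(v'\ne0).\tag{6}$$

We also use four standard facts (see Vershynin, 2018).

- **(F1)** A standard Gaussian matrix with $m$ rows and at most $m$ columns has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$.
- **(F2)** A centered $L$-Lipschitz function of a standard Gaussian vector has subgaussian norm at most $CL$.
- **(F3)** Let $U-\mathbb EU$ and $V-\mathbb EV$ have subgaussian norms at most $k_1$ and $k_2$. The empirical covariance of $m$ independent copies of $(U,V)$ is within $\eta k_1k_2$ of their covariance with probability at least $1-Ce^{-\eta^2m/C}$. This follows from the Bernstein and Hoeffding inequalities.
- **(F4)** Consider $m$ independent draws and a class of sets of VC dimension $v$. With probability at least $1-p$, all empirical frequencies are within $C\sqrt{(v+\log(1/p))/m}$ of their expectations.

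Let $g$ be a standard Gaussian vector and $s^2=(\pi-1)/(2\pi)$. For unit $a,b$, the formula of Cho & Saul (2009) gives $\operatorname{Cov}(\sigma(g^\top a),\sigma(g^\top b))=s^2\kappa(\langle a,b\rangle)$, where

$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho-1}{\pi-1},\qquad\kappa'(\rho)=\frac{\pi/2+\arcsin\rho}{\pi-1}\in\Big[0,\frac32\Big].$$

The series of $\arcsin$ shows that $\kappa(\rho)=\sum_{k\ge1}b_k\rho^k$, with $b_k\ge0$, $\sum_kb_k=1$, and $b_k=0$ for odd $k\ge3$. The first coefficients are $b_1=\frac{\pi}{2\pi-2}$ and $b_2=\frac1{2\pi-2}$. Note that $c=c^*$ corresponds to $\alpha=b_1$.

Put $h(\rho)=\kappa(\rho)/\rho$, with $h(0)=b_1$.

**Lemma 1.**

1. *On $[-1,1]$ we have $0<h\le1$ and $h'\ge1/5$.*
2. *On $[-1,1]$ we have $2-2\kappa(\rho)\ge1.1\min(2-2\rho,1)$.*
3. *On $(0,1]$ we have $h(\rho)\le b_1e^\rho$ and $\kappa(\rho)^{-2}-1\le b_1^{-2}(\rho^{-2}-1)$.*

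*Proof.* 1. We have $h(-1)=1/(\pi-1)$, $h(1)=1$, and $h'(\rho)=\int_0^1u\kappa''(u\rho)\,du\ge1/(2\pi-2)$.

2. For $\rho\ge\frac12$, part 1 gives $1-\kappa(\rho)=1-\rho+\rho(1-h(\rho))\ge1.1(1-\rho)$. For $\rho<\frac12$, use the monotonicity of $\kappa$.

3. The series gives $h(\rho)\le b_1+(1-b_1)\rho\le b_1e^\rho$. Under the probability weights $b_k/(1-b_1)$, $k\ge2$, the mean of $k-1$ is

$$\frac{\kappa'(1)-1}{1-b_1}=\frac2{\pi-2}<2.$$

Jensen's inequality thus gives $h(\rho)\ge b_1+(1-b_1)\rho^2=(1-\rho^2)b_1+\rho^2$. By the convexity of $u\mapsto u^{-2}$, we get $h(\rho)^{-2}\le(1-\rho^2)b_1^{-2}+\rho^2$. Divide by $\rho^2$. ∎

For a single layer with weight $\theta$, write $\phi(a)=H\sigma(\theta a)/(s\sqrt m)$, so that $f=N\circ\phi$. If $\|\theta\|\le3.5\sqrt m$, then $\phi$ is $6$-Lipschitz.

**Lemma 2.**

1. *For fixed unit $a,b$, with probability at least $1-Ce^{-\eta^2m/C}$,*
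$$\|\phi(a)\|\ge\tfrac34,\qquad|\langle f(a),f(b)\rangle-\kappa(\langle a,b\rangle)|\le\eta\|a-b\|^2.$$
2. *Let $A$ be a fixed set of unit vectors that contains an $\eta/200$-net of itself with at most $e^M$ points. Let $m\ge C\eta^{-2}(M+\log(1/p))$. With probability at least $1-p$, we have $\|\theta\|\le3\sqrt m$ and, for all $a,b\in A$ and all vectors $v$,*
$$\|\phi(a)\|\ge\tfrac12,\qquad\|f(v)-f(a)\|\le24\|v-a\|,\qquad|\langle f(a),f(b)\rangle-\kappa(\langle a,b\rangle)|\le\eta.$$

*Proof.* 1. Let $D=\|a-b\|^2$, $U=\sigma(g^\top a)$ and $V=\sigma(g^\top b)$. Since $|U-V|\le|g^\top(a-b)|$, the subgaussian norm of $U-V$ is at most $C\sqrt D$. Apply (F3) to pairs among $U$, $V$, $U-V$ and $U+V$. It shows that $\|\phi(a)\|^2$ and $\|\phi(b)\|^2$ are $1+O(\eta)$, and that

$$\|\phi(a)-\phi(b)\|^2=2-2\kappa(\langle a,b\rangle)+O(\eta D),\qquad\|\phi(a)\|^2-\|\phi(b)\|^2=O(\eta\sqrt D).$$

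Insert these estimates in the identity

$$\|f(a)-f(b)\|^2=\frac{\|\phi(a)-\phi(b)\|^2-(\|\phi(a)\|-\|\phi(b)\|)^2}{\|\phi(a)\|\,\|\phi(b)\|}.$$

Since $2-2\kappa(\langle a,b\rangle)\le\frac32D$, the right side is $2-2\kappa(\langle a,b\rangle)+O(\eta D)$ for small $\eta$. Rescale $\eta$ by a constant.

2. Apply (F1), and apply part 1 with $\eta/8$ to all pairs of net points. The Lipschitz bound on $\phi$ gives the first claim, and (6) gives the second. The kernel error on the net is at most $\eta/2$. Moving $a$ and $b$ to the net changes it by at most $2(24+\frac32)\eta/200<\eta/2$. ∎

Below, statements about layer $t$ are applied conditionally on $\theta_0,\dots,\theta_{t-1}$ and are then combined by a union bound.

**Lemma 3.** *Let $m\ge C\eta^{-2}(n+\log(T/p))$. With probability at least $1-p$, all clean states are unit vectors, and $\|G_t-I\|\le\eta$ for $C\log\frac{2n}{\delta\eta}\le t\le T$.*

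*Proof.* Apply Lemma 2(1) with accuracy $1/100$ to all pairs of clean states at all layers. Let $D_t\le4$ be the squared distance between two different clean states. Lemma 1(2) gives

$$D_{t+1}\ge1.1\min(D_t,1)-0.02D_t\ge1.02\min(D_t,1).$$

Their inner product at any layer $t\ge1$ is at least $\kappa(-1)-0.04>-0.6$. So after $C\log(2/\delta)$ layers, all entries of $E_t=G_t-I$ have absolute value at most $0.6$.

Consider such a layer, and let $\circ$ denote the entrywise product. By Schur's inequality, entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the spectral norm. Hence $\|E_t^{\circ2}\|=\|G_t\circ E_t\|\le\|E_t\|$. For even $k\ge4$, we have $0\le E_t^{\circ k}\le0.36E_t^{\circ2}$ entrywise, so $\|E_t^{\circ k}\|\le0.36\|E_t\|$. Applying $\kappa$ entrywise, we obtain

$$\|\kappa[G_t]-I\|\le\big(b_1+b_2+0.36(1-b_1-b_2)\big)\|E_t\|\le0.98\|E_t\|.$$

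For unit $\xi\in\mathbb R^n$, the function $g\mapsto\xi^\top\sigma(X_t^\top g)$ is $\|G_t\|^{1/2}$-Lipschitz. Let $\eta'$ be a small constant multiple of $\eta$. By (F2), (F3) and a $\frac14$-net of at most $9^n$ vectors $\xi$, the Gram matrix of the vectors $\phi(x_t^j)$ is within $\eta'\|G_t\|$ of $\kappa[G_t]$. By (F3), its diagonal entries are within $\eta'$ of $1$. Normalizing the diagonal gives $\|G_{t+1}-\kappa[G_t]\|\le C\eta'(1+\|E_t\|)$. Therefore

$$\|E_{t+1}\|\le0.99\|E_t\|+\eta/200.$$

Iterating from $\|E_t\|\le n$ proves the claim. ∎

The next lemma is the key step. It says that the reconstruction error after a layer controls the distance to the samples before that layer, at every scale.

**Lemma 4.** *Let $X$ be a fixed matrix with unit columns $x^1,\dots,x^n$ and $\|X^\top X-I\|\le\frac12$. Let $m\ge C(n+\log(1/p))$. With probability at least $1-p$, every unit $a$ in the range of $X$ satisfies*

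$$\min_j\|a-x^j\|\le C\operatorname{dist}\big(f(a),\operatorname{span}\{f(x^1),\dots,f(x^n)\}\big).$$

*Proof.* Write $a=X\xi$, so $\|\xi\|^2\ge\frac23$. Let $\mu=\min_j\|a-x^j\|$, and assume $\mu>0$. For $\beta\in\mathbb R^n$ and $\beta_0\in\mathbb R$, define

$$F(g)=\sigma(g^\top a)-\sum_j\beta_j\sigma(g^\top x^j)-\beta_0.$$

*Second moment.* The series of $\kappa$ gives

$$\operatorname{Var}F=s^2\sum_{k\ge1}b_k\Big\|a^{\otimes k}-\sum_j\beta_j(x^j)^{\otimes k}\Big\|^2.$$

Keeping the terms $k=1,2$ and using $X^\top X\succeq I/2$, we get

$$\operatorname{Var}F\ge s^2\Big(\frac{b_1}2\|\xi-\beta\|^2+\frac{b_2}4\|\xi\xi^\top-\operatorname{diag}\beta\|_F^2\Big)\ge\frac1C\|\xi\xi^\top-\operatorname{diag}\xi\|_F^2.$$

Row $j$ of the last matrix is $\xi_j(\xi-e_j)^\top$, and $\|\xi-e_j\|^2\ge\frac23\|a-x^j\|^2$. Thus

$$\|\xi\xi^\top-\operatorname{diag}\xi\|_F^2=\sum_j\xi_j^2\|\xi-e_j\|^2\ge\tfrac49\mu^2.$$

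So the standard deviation satisfies $\operatorname{sd}F\ge\mu/C$.

*Fourth moment.* Let $i$ attain $\mu$, and write $F=F_1-F_2-\beta_0$ with

$$F_1=\sigma(g^\top a)-\sigma(g^\top x^i),\qquad F_2=(\beta-e_i)^\top\sigma(X^\top g).$$

Since $|F_1|\le|g^\top(a-x^i)|$, we have $\|F_1\|_{L^4}\le2\mu$. The function $F_2$ is $2\|\beta-e_i\|$-Lipschitz, and the term $k=1$ of its variance shows that $\operatorname{sd}F_2\ge\|\beta-e_i\|/C$. By (F2),

$$\|F_2-\mathbb EF_2\|_{L^4}\le C\operatorname{sd}F_2\le C(\operatorname{sd}F+2\mu).$$

Since $\mu\le C\operatorname{sd}F$, it follows that $\|F\|_{L^4}\le|\mathbb EF|+C\operatorname{sd}F\le C\|F\|_{L^2}$. The Paley–Zygmund inequality for $F^2$ gives $\mathbb P(|F|\ge\mu/C)\ge p_0$ for a universal $p_0>0$.

*Uniformity.* The functions $1$, $g^\top x^j$ and $\sigma(g^\top x^j)$ span a space of dimension at most $2n+1$, which contains $g^\top a$. Split according to the signs of $g^\top a$ and of $F$. This writes each set $\{|F|\ge\lambda\}$ as one fixed Boolean combination of five sets $\{\psi\ge0\}$, with $\psi$ in that space. By the Sauer–Shelah lemma, these sets form a class of VC dimension $O(n)$ as $a,\beta,\beta_0,\lambda$ vary.

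By (F4), simultaneously for all $a,\beta,\beta_0$, at least $p_0m/2$ rows $g$ of $\theta$ satisfy $|F(g)|\ge\mu/C$. Sum $F^2$ over the rows and minimize over $\beta_0$ and $\beta$. This gives

$$\operatorname{dist}\big(H\sigma(\theta a),\operatorname{span}_j\{H\sigma(\theta x^j)\}\big)\ge\mu\sqrt m/C.$$

Finally, divide by $\|H\sigma(\theta a)\|$, which is at most $3\sqrt m$ by (F1). ∎

The rest of the argument is deterministic.

**Proposition 5.** *Let the $f_t$ be any maps whose values are unit vectors or zero, and let all clean states be unit vectors. Let the $S_t$ be any subspaces with $\|Q_tx_t^j\|^2\le\tau$. Let $c>0$, $\Delta\in(0,1]$, $L\ge1$ and $T\ge T_0+2$. Assume the following for every $t<T$ and every unit $a\in S_t$.*

- **(P1)** *$\|f_t(a)\|=1$, and $f_t$ is $L$-Lipschitz on the ball of radius $1/L$ around $a$.*
- **(P2)** *$\|f_t(a)-x_{t+1}^j\|^2\ge1.1\min(\|a-x_t^j\|^2,1)-\Delta^2/100$ for all $j$.*
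- **(P3)** *If $T_0\le t\le T-2$, then $\min_j\|a-x_t^j\|\le L(\|Q_{t+1}f_t(a)\|+\sqrt\tau)$.*

*Then the conclusion of Theorem 1 holds, with a constant $C$ that depends only on $L$.*

*Proof.* We write $C_1$ for constants that depend only on $L$. The constant $C$ is chosen last and is sufficiently large.

*Step 1: cheap trajectories stay near the embeddings.* The control $u_0=-z$, followed by zeros, has cost at most $B$. Consider any control with $J\le B$. By the Cauchy–Schwarz inequality,

$$\epsilon_t:=\|u_t\|+\|Q_t(\bar x_t+u_t)\|\le\sqrt{\ell_t/\alpha}\le\Delta/\sqrt C.$$

Let $a_t=N(P_t(\bar x_t+u_t))$. If $\bar x_t$ is a unit vector, then $a_t$ is a unit vector of $S_t$. It lies within $2\epsilon_t$ of $\bar x_t$ and within $3\epsilon_t$ of $\bar x_t+u_t$. By (P1), $\bar x_{t+1}$ is within $3L\epsilon_t<1$ of $f_t(a_t)$, so it is also a unit vector. By induction,

$$\|\bar x_{t+1}-f_t(a_t)\|\le3L\epsilon_t,\qquad\|a_{t+1}-f_t(a_t)\|\le3L\epsilon_t+2\epsilon_{t+1},\tag{7}$$

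for $t\le T-1$ and $t\le T-2$ respectively.

The point $\bar x_t+u_t$ lies in the closed $1/(2L)$-neighborhood of the unit sphere of $S_t$, and $f_t$ is continuous at every point of that set. Thus $\{J\le B\}$ is compact and $J$ is continuous on it. An optimal control exists, and we now fix one.

*Step 2: distant samples stay distant.* Suppose that $\|x^j-x^i\|\ge\Delta$. We claim that

$$\|a_t-x_t^j\|\ge\Delta/2\qquad(0\le t<T).\tag{8}$$

At $t=0$, this follows from $\|a_0-x^i\|\le2\epsilon_0+\|z\|\le3\Delta/\sqrt C$. If it holds at $t$, then (P2) gives $\|f_t(a_t)-x_{t+1}^j\|\ge\sqrt{0.265}\,\Delta>0.51\Delta$. By (7), it holds at $t+1$.

*Step 3: the remaining cost decays.* Let $V_t=\sum_{r=t}^{T-1}\ell_r$. For $T_0\le t\le T-2$, we combine (P3), (7) and $a_{t+1}\in S_{t+1}$ to get

$$\min_j\|a_t-x_t^j\|\le C_1(\epsilon_t+\epsilon_{t+1}+\sqrt\tau).\tag{9}$$

Let $j$ attain this minimum. Keep the controls before layer $t$, use $x_t^j-\bar x_t$ at layer $t$, and use zero afterwards. This cannot lower the cost. Since $c/\alpha=1+c$,

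$$V_t\le c\|\bar x_t-x_t^j\|^2+\tau(T-t)\le K(V_t-V_{t+2})+\tau(K+T-t),$$

where $K=C_1(1+c)\ge2$. Equivalently,

$$V_{t+2}\le(1-1/K)V_t+\tau\big(1+(T-t)/K\big).$$

Apply this at $t=T-4,T-6,\dots$, a total of $\lfloor(T-2-T_0)/2\rfloor$ times. We have $V_t\le B$ and $\sum_{l\ge0}(1-1/K)^l(1+(2l+4)/K)=3K+2$. Hence

$$V_{T-2}\le3B\,e^{-(T-T_0)/(2K)}+4K\tau.\tag{10}$$

*Step 4: the terminal state.* Put $E=\sqrt{V_{T-2}/\alpha}+\sqrt\tau$. Since $V_{T-2}\le B$ and $\tau\le B$, we have $E\le2\Delta/\sqrt C$. By (9), some $j$ satisfies $\|a_{T-2}-x_{T-2}^j\|\le C_1E<\Delta/2$. By (8), this forces $\|x^j-x^i\|<\Delta$. Two applications of (P1) and (7) give $\|\bar x_T-x_T^j\|\le C_1E$. Now (10) yields (4). ∎

**Proof of Theorem 1.** At each layer, apply Lemma 2(2) to the unit sphere of $Z_t$, with $\eta=\Delta^2/400$ and $M=O(n\log(2/\Delta))$.

If $\|\phi(a)\|\ge\frac13$, then $\|\phi\|\ge\frac14$ within distance $1/100$ of $a$, and $f_t$ is $48$-Lipschitz there by (6). This gives (P1) for every $L\ge100$. Lemma 1(2) gives (P2), even with $\Delta^2/200$ in place of $\Delta^2/100$.

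Lemma 3 gives $\|G_t-I\|\le\frac12$ for $T_0\le t\le T$. For $T_0\le t<T$, Lemma 4 then gives a universal $L\ge100$ such that

$$\min_j\|a-x_t^j\|\le L\operatorname{dist}(f_t(a),Z_{t+1})\quad\text{for all unit }a\in Z_t.\tag{11}$$

Since $S_{t+1}\subseteq Z_{t+1}$, this implies (P3).

We have used at most $2T+1$ events, and none depends on the input or on the subspaces $S_t$. The assumed width makes each failure probability at most $p/(3T)$. Proposition 5 completes the proof. ∎

**Proof of Corollary 1.** Primes denote the new network. Let $\omega=\tau^{3/2}n^{-1/2}C^{-T}$, and note that $\tau\le B\le\Delta^2/C$. The map $\phi'$ is $6$-Lipschitz and differs from $\phi$ by at most $2\omega$ on unit vectors. By (6), every unit $\tilde a\in Z_t$ and every $v$ satisfy

$$\|f_t'(v)-f_t(\tilde a)\|\le24\|v-\tilde a\|+8\omega.$$

By induction, corresponding clean states differ by at most $25^t\omega$.

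The truncation errors are at most $\tau$, and each unit $a\in S_t$ equals $X_t'\xi$ with $\|\xi\|\le\tau^{-1/2}$. Hence $a$ is within $\omega':=\tau(25/C)^T$ of $Z_t$, and within $2\omega'$ of a unit $\tilde a\in Z_t$. It follows that

$$\|\phi'(a)\|\ge\tfrac13,\qquad\|f_t'(a)-f_t(\tilde a)\|\le56\omega',\qquad\operatorname{dist}(f_t(\tilde a),Z_{t+1})\le\|Q_{t+1}f_t'(a)\|+57\omega'.$$

The first bound gives (P1). The squared distances in (P2) change by $O(\omega')$, which the spare $\Delta^2/200$ absorbs. The last bound and (11) give (P3), because $60\omega'\le\sqrt\tau$. Apply Proposition 5. ∎

## Appendix B: Error Estimation for the Layer-wise Feedback

**Preliminaries.** Define

$$a_t=N((P_t+\alpha Q_t)\bar x_t),\qquad\nu_t=\max_j\langle\bar x_t,x_t^j\rangle,\qquad\rho_t=\max_j\langle a_t,x_t^j\rangle.$$

The layers are invariant under positive rescaling of their input, so $\bar x_{t+1}=f_t(a_t)$.

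Suppose that $\nu_t>0$. Then $\bar x_t$ is a unit vector, and

$$X_t^\top(P_t+\alpha Q_t)=X_t^\top,\qquad\|(P_t+\alpha Q_t)\bar x_t\|^2=\alpha^2+(1-\alpha^2)\|P_t\bar x_t\|^2\in[\nu_t^2,1].$$

Thus the feedback multiplies all overlaps with the clean states by one common factor, which is at least $1$. In particular, $\rho_t\ge\nu_t$, and the vector of relative overlaps

$$r_t=X_t^\top\bar x_t/\nu_t=X_t^\top a_t/\rho_t$$

has largest entry $1$. If $G_t$ is invertible, then $\|P_t\bar x_t\|^2=\nu_t^2\,r_t^\top G_t^{-1}r_t$. Hence

$$Y_t:=\rho_t^{-2}-1=\alpha^2(\nu_t^{-2}-1)+(1-\alpha^2)(r_t^\top G_t^{-1}r_t-1),\tag{12}$$

and both terms are nonnegative.

**Proof of Theorem 2.** We write $C_1$ for constants that depend only on $c$, and we choose $C$ last. Since $c<c^*$, we have $q:=\alpha^2/b_1^2<1$. Set

$$\eta_1=\frac{(1-q)\gamma\varepsilon^2}{40n},\qquad R=\frac{2\sqrt\Lambda}\gamma.$$

By Lemma 3, there is an integer $1\le T_1\le C_1\log\Gamma$ such that, with probability at least $1-p/2$, we have $\|G_t-I\|\le\eta_1$ for $T_1\le t\le T$. Define $\zeta>0$ and $\eta$ by

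$$(2\zeta)^{-2}=1+4^{T_1}\gamma^{-2}+\frac{2R^2}{1-q},\qquad\eta=\frac{\eta_1\zeta^3}{100T}.$$

Then $1/\zeta\le\Gamma^{C_1}$ and $1/\eta\le(\Gamma T)^{C_1}$.

*Step 1: concentration for all inputs.* Let $U_t$ be the set of inputs for which $\nu_0,\dots,\nu_t\ge\zeta$. Let $A_t$ consist of the clean states at layer $t$ and the vectors $a_t(x)$ for $x\in U_t$. This set depends only on $\theta_0,\dots,\theta_{t-1}$.

Suppose that the conclusion of Lemma 2(2) holds for $A_0,\dots,A_{t-1}$. By (6), the map $x\mapsto a_t(x)$ is then $(48/\zeta)^{t+1}$-Lipschitz on $U_t$. Since $U_t$ lies in the unit sphere of $\mathbb R^d$, the set $A_t$ has the required net with $M\le\log n+C_1dT\log(1/\eta)$. The assumed width lets us apply Lemma 2(2) to $A_t$ with failure probability $p/(2T)$.

Outside an event of total probability at most $p$, we therefore have the bound on $G_t$ and

$$\big|\langle\bar x_{t+1},x_{t+1}^j\rangle-\kappa(\rho_tr_t^j)\big|\le\eta\qquad(t<T,\ x\in U_t,\ 1\le j\le n).\tag{13}$$

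Fix any input with $\nu_0\ge\gamma$.

*Step 2: two recursions.* We show by induction that $x\in U_t$ and $\rho_t\ge2\zeta$ for all $t\le T$. Both hold at $t=0$. Assume that they hold up to $t$. Since $\kappa$ is increasing, (13) gives $|\nu_{t+1}-\kappa(\rho_t)|\le\eta$. Hence

$$\rho_{t+1}\ge\nu_{t+1}\ge b_1\rho_t-\eta\ge\rho_t/2\ge\zeta,\tag{14}$$

and $x\in U_{t+1}$.

Next, $\kappa(\rho_tr_t^j)/\kappa(\rho_t)=\lambda_t^jr_t^j$, where $\lambda_t^j=h(\rho_tr_t^j)/h(\rho_t)$. By (13) and Lemma 1(1),

$$|r_{t+1}^j-\lambda_t^jr_t^j|\le\frac{2\eta}{\zeta^2}\le\frac{\eta_1}{2T},\qquad0<\lambda_t^j\le1-\frac{\rho_t(1-r_t^j)}5.\tag{15}$$

In particular, $\|r_{t+1}\|\le\|r_0\|+\sqrt n\,\eta_1\le R$, since $\|r_0\|\le\sqrt\Lambda/\gamma$.

We also have $|\nu_{t+1}^{-2}-\kappa(\rho_t)^{-2}|\le2\eta/\zeta^3\le\eta_1$. If $t\ge T_1$, then (12) and Lemma 1(3) give

$$Y_{t+1}\le qY_t+\eta_1+\big(r_{t+1}^\top G_{t+1}^{-1}r_{t+1}-1\big)\le qY_t+2R^2.\tag{16}$$

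If $t+1\le T_1$, then (14) gives $\rho_{t+1}\ge\gamma2^{-T_1}$. Otherwise, iterating (16) gives

$$Y_{t+1}\le q^{t+1-T_1}4^{T_1}\gamma^{-2}+\frac{2R^2}{1-q}.\tag{17}$$

In both cases $\rho_{t+1}\ge2\zeta$, which closes the induction.

*Step 3: samples outside $I(x)$ are suppressed.* By (17), $\rho_t\ge1/(C_1R)$ for $t\ge T/3$. Let $j\notin I(x)$. Then $r_0^j\le1-\gamma$, and (15) keeps $r_t^j\le1-\gamma/2$ at all layers. So $\lambda_t^j\le1-\gamma^2/(C_1\sqrt\Lambda)$ for $t\ge T/3$. By (15) and the assumed depth,

$$|r_t^j|\le R\exp\Big(-\frac{\gamma^2(T/3-1)}{C_1\sqrt\Lambda}\Big)+\frac{\eta_1}2\le\eta_1\qquad(t\ge2T/3).\tag{18}$$

At these layers, the largest entry of $r_t$ therefore has its index in $I(x)$. For $j\in I(x)$ we have $r_0^j>0$, so (15) gives $r_t^j\ge-\eta_1$ at all layers.

*Step 4: the terminal state.* Suppose that $I(x)=\{i\}$. For $t\ge2T/3$, we have $r_t^i=1$, and (18) gives

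$$r_t^\top G_t^{-1}r_t\le\frac{1+n\eta_1^2}{1-\eta_1}\le1+4\eta_1.$$

Then (16) becomes $Y_{t+1}\le qY_t+5\eta_1$. Thus $Y_{T-1}\le q^{T/3-2}\zeta^{-2}+5\eta_1/(1-q)\le\varepsilon^2/4$. By (13) and the inequality $2(1-\rho)\le\rho^{-2}-1$,

$$\|\bar x_T-x_T^i\|^2\le2-2\kappa(\rho_{T-1})+2\eta\le\tfrac32Y_{T-1}+2\eta\le\varepsilon^2.$$

This proves the first claim.

Now suppose that all samples in $I(x)$ have label $y^*$. Step 3 gives $y^*y^\top r_T\ge1-n\eta_1$ and $\|r_T\|\le\sqrt n$. Since $\|G_T^{-1}-I\|\le2\eta_1$,

$$y^*\langle w,\bar x_T\rangle=\nu_T\,y^*y^\top G_T^{-1}r_T\ge\nu_T(1-3n\eta_1)>0.$$

This proves the second claim. ∎

**Proof of Corollary 2.** The sample near $x^*$ belongs to the class of $x^*$, and it is within angle $\vartheta-\beta$ of the input $x$. Every sample of the other class is at angle at least $\vartheta$ from $x$. Since $\beta<\vartheta\le\pi/2$, we have $\cos(\vartheta-\beta)\ge\cos\vartheta+\gamma\ge\gamma$. Thus Theorem 2 applies, and $I(x)$ contains no sample of the other class. ∎

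## Appendix C: Failure Above the Threshold

**Proof of Theorem 3.**

*The data.* Since $c>c^*$, we have $\alpha>b_1=h(0)$. Choose $k\ge4$ so large that

$$\lambda:=h(2/\sqrt k)/\alpha<1.$$

Take $k$ positive samples with all pairwise inner products equal to $\chi_0\in(0,1)$. Take $n'$ orthonormal negative samples that are orthogonal to the positive ones, and let $d=k+n'$. The integer $n'$ is chosen last.

Let $v_+$ and $v_-$ be the normalized means of the two classes, and let

$$x=v_+\cos\psi+v_-\sin\psi,\qquad\psi=\beta/2.$$

The overlap of $x$ with each positive sample is $\sqrt{\chi_0+(1-\chi_0)/k}\,\cos\psi$. Fix $\chi_0$ so close to $1$ that this exceeds $\cos\beta$.

*The wide limit.* Fix $T$ and the schedule $(c_t)$, and let $m\to\infty$. Apply Lemma 2(1), layer by layer, to the clean states and the normalized controlled state $a_t$. The Gram matrices converge in probability:

$$G_t\to\begin{pmatrix}(1-\chi_t)I+\chi_t\mathbf 1\mathbf 1^\top&0\\0&I\end{pmatrix},\qquad\chi_{t+1}=\kappa(\chi_t).$$

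These limits are invertible. So, with probability tending to one, the head interpolates the clean samples, which receive no control.

As in Appendix B, the feedback multiplies all overlaps by a common positive factor. This factor is a continuous function of the overlaps and of $G_t$, and it is at most $1/\alpha$ when $c_t\ge c$. By induction, the overlaps of $a_t$ also converge. Write $\rho_t>0$ for the limit on the positive samples and $\rho_tr_t>0$ for the limit on the negative samples. Then

$$r_0\ge\frac{\tan\psi}{\sqrt{n'}},\qquad r_{t+1}=r_t\,\frac{h(\rho_tr_t)}{h(\rho_t)}\ge r_te^{-\rho_t},\tag{19}$$

where we used $h\ge b_1$ on $[0,1]$ and Lemma 1(3). Moreover, $\rho_{t+1}\le\kappa(\rho_t)/\alpha$ whenever $c_{t+1}\ge c$.

*The overlaps are summable.* The number $\rho_t$ is at most the limiting norm of the mean of the positive states. Hence $\rho_t\le\sqrt{\chi_t+1/k}$. Since $\chi_t\le h(\chi_0)^t\to0$, there is $t_0=t_0(k,\chi_0)$ such that $\rho_t\le2/\sqrt k$ for $t\ge t_0$. From then on, $\rho_{t+1}\le\lambda\rho_t$, except at most $K$ times. Therefore

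$$\sum_{t<T}\rho_t\le A:=t_0+\frac{K+1}{1-\lambda}.$$

The bound $A$ does not depend on $T$, on $n'$, or on the schedule. By (19), $r_T\ge e^{-A}\tan\psi/\sqrt{n'}$.

*The prediction.* The output $\langle w,\bar x_T\rangle=y^\top G_T^{-1}X_T^\top\bar x_T$ converges in probability to

$$\kappa(\rho_{T-1})\Big(\frac k{1+(k-1)\chi_T}-n'r_T\Big)\le\kappa(\rho_{T-1})\big(k-\sqrt{n'}\,e^{-A}\tan\psi\big).$$

This is negative once $n'>(ke^A/\tan\psi)^2$. The same data set and the same input therefore work for every depth and every admissible schedule. ∎
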